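# On the Price of Heterogeneity in One-Shot Multiple Testing Over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Proportion matching needs one short message from each node of a network, but it is designed for a common alternative distribution and aims only at the power of the pooled Benjamini–Hochberg procedure. We determine how many bits a single round of messages must carry to come within $\delta$ of the optimal power, under false discovery rate (FDR) control, when the alternative CDFs are within $\eta$ of one another. The answer is
$$\Theta\big(\log(1/\delta)+\delta^{-1/2}\min\{1,\eta/\delta\}^2\big)$$
bits per node. This holds in the two-group model with a fixed number of nodes, shared randomness and locally known null proportions. It requires a signal strength bounded from below, optimal rejection regions with boundedly many intervals, and an explicit minimum number $m$ of p-values. With messages of logarithmic length, the optimal loss therefore scales as $\eta^{4/5}$ up to logarithmic factors, and not as $\eta$. For concave CDFs, $O(\log m)$ bits give a loss of order $m^{-1/2}\log^{3/2}m$ exactly when $\eta$ is at most $m^{-5/8}$, up to a logarithmic factor. The lower bound covers every one-shot protocol. The upper bound comes from a new method, profile matching, whose finite-sample FDR guarantee holds at any level of heterogeneity.

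**Index Terms**—Distributed multiple testing, FDR control, heterogeneity, communication lower bounds, side information.

## I. Introduction

The false discovery rate and the Benjamini–Hochberg (BH) procedure [1] are the standard tools for testing many hypotheses at once. In a mixture model, BH behaves asymptotically like a fixed threshold [2]. When the hypotheses come in groups, a common threshold wastes power, and the best rejection regions vary from group to group [3].

In a network, each group sits at its own node and coordination costs communication. QuTE [4] exchanges p-values between neighbors, and sample-and-forward [5] approximates pooled BH from a few values of each empirical CDF. Our starting point is the work of Pournaderi and Xiang [6], who propose two methods for a star network with $m$ p-values.

*Proportion matching* uses one round of $O(\log m)$-bit messages. It attains the pooled BH performance if all nodes have the same alternative CDF. If the CDFs are only within $\eta$ of one another, its asymptotic excess FDR and power loss are $O(\eta)$ under a Lipschitz condition [6, Thms. 3 and 4]. *Greedy aggregation* approaches the optimal power without any similarity assumption, but it is iterative and uses $O(m^{1/3}\log m)$ or $O(m^{1/2}\log m)$ bits with the suggested tuning. Pournaderi [7] recently gave two-round variants with finite-sample FDR control and $O(m^{1/2}\log m)$ bits, some of which need no knowledge of the null proportions.

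In this work, we ask how far the advantages of the two methods can be combined. Can one round of short messages reach the *optimal* power, with a loss that is still linear in $\eta$? It cannot. A loss of order $\eta$ requires order $\eta^{-1/2}$ bits, as many as if the nodes had nothing in common. Similarity helps only when $\eta$ is smaller than the target loss $\delta$, and it then reduces the cost by the factor $(\eta/\delta)^2$.

The difficulty is one of agreement. At the optimum, some nodes stay below the target FDR so that others can exceed it. Each node can compute a nearly optimal division of the error budget by treating its own alternative as the common one. Different nodes obtain slightly different divisions, however, and their shares do not add up. A second round would settle the matter. In one round, a node must speak before it knows which part of its distribution is relevant.

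We make three contributions, all in the model of Section II-B. First, we construct the profile-matching algorithm, which attains the bit count in the abstract and controls the FDR on every network. Second, we show that it can adapt to an unknown $\eta$ at a polylogarithmic cost. Third, we prove a matching lower bound. This bound holds even if the FDR may exceed its target by $\delta$ and each node knows its own distribution exactly.

To our knowledge, the dependence on $\eta$ is new. The count $\delta^{-1/2}$ at the endpoint $\eta\ge\delta$ is the classical metric entropy of planar convex sets [8]. Dubey and Huo [9] obtain sharp quantization rates in a different setting, where all sites test the same hypotheses under family-wise error control. Communication lower bounds are also known for high-dimensional optimization with similar local objectives [10] and for planar linear programs [11].

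Several of our tools are borrowed. Using a node's own data as side information follows Wyner and Ziv [12]; see [13] for mean estimation. The smooth rounding is inspired by [14], and the coding step is correlated sampling [15] in the form of the Poisson matching lemma [16]. The staircase distribution and the direct-sum step in our lower bound come from the $\ell_\infty$ bound of Bar-Yossef et al. [17]. Their problem asks the parties to distinguish close inputs from distant ones. Here all inputs are close, and the need to balance the error budget takes the place of that distinction.

Section II gives the model and the main theorem. Section III develops profile matching, and Section IV treats unknown heterogeneity. Section V proves the lower bound. Two technical proofs are in the Appendix.

## II. Background

### A. Multiple Testing and Optimal Power

We use the model of [6]. There are $N\ge2$ nodes and $m$ independent hypotheses. A hypothesis belongs to node $i$ with probability $q^{(i)}$ and is then null with probability $r_0^{(i)}$. Its p-value is uniform on $[0,1]$ if it is null, and has an absolutely continuous CDF $F_i$ otherwise. Node $i$ holds $m^{(i)}$ p-values. Put
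$$a_i=q^{(i)}r_0^{(i)},\qquad b_i=q^{(i)}\big(1-r_0^{(i)}\big),\qquad b=\sum_i b_i .$$

If a procedure makes $V$ false and $S$ true rejections, then $\mathsf{FDP}=V/((V+S)\vee1)$ and $\mathsf{FDR}=\mathbb E\,\mathsf{FDP}$. With $m_1$ the number of non-nulls, $\mathsf{power}=\mathbb E[S/(m_1\vee1)]$.

For $\Gamma\subseteq[0,1]$, let $|\Gamma|$ be its length and $F_i(\Gamma)$ its probability under $F_i$. As in [6, Sec. V], the benchmark is the best asymptotic power of fixed rejection regions,
$$\mathcal P^*(\alpha)=\sup\Big\{\frac1b\sum_i b_iF_i(\Gamma_i):\ (1-\alpha)\sum_i a_i|\Gamma_i|\le\alpha\sum_i b_iF_i(\Gamma_i)\Big\}.$$
Randomized and compound rules can sometimes exceed this benchmark [18]. Our lower bound allows such rules.

We repeatedly use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [19]: the empirical CDF of $n$ i.i.d. variables is uniformly within $t$ of the true CDF, except with probability at most $2e^{-2nt^2}$.

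### B. One-Shot Protocols: Problem Setting

In a *one-shot protocol with $B$ bits*, node $i$ knows $m$, its own p-values and its own $r_0^{(i)}$. Shared and private randomness are allowed. All nodes simultaneously send $B$ bits to the center, which broadcasts the messages. Each node then decides on its own hypotheses.

Fix $\rho>0$ and an integer $\kappa\ge0$. If $\kappa=0$, let $\mathcal C$ consist of $\varnothing$ and the intervals $[0,t]$. If $\kappa\ge1$, let $\mathcal C$ consist of the unions of at most $\kappa$ closed subintervals of $[0,1]$.

**Assumption 1.** For every $i$ and $t$, the maximum of $F_i(\Gamma)$ over $|\Gamma|=t$ is attained in $\mathcal C$. Moreover, $b_i\ge\rho$ for every $i$, and $\mathcal P^*(\alpha/2)\ge\rho$.

The case $\kappa=0$ is that of concave $F_i$. Continuous densities with finitely many local extrema, as in [6], satisfy the first condition with a finite $\kappa$. Let $\mathcal N(\eta)$ be the set of networks that satisfy Assumption 1 and $\max_{i,j}\|F_i-F_j\|_\infty\le\eta$.

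Throughout, $c$ and $C$ are positive constants that depend only on $(\alpha,N,\rho,\kappa)$ and may change from line to line. We always take $\delta\le\delta_0$ for a small constant $\delta_0$ of the same kind. Write $L=\log(1/\delta)$ and
$$\Psi(\delta,\eta)=L+\delta^{-1/2}\min\{1,\eta/\delta\}^2,\qquad 
\underline m(\delta)=\begin{cases}\delta^{-2}L^3,&\kappa=0,\\ \delta^{-5/2},&\kappa\ge1.\end{cases}$$

Let $B^*(\delta,\eta,m)$ be the least $B$ for which some one-shot protocol has $\mathsf{FDR}\le\alpha$ on every network and $\mathsf{power}\ge\mathcal P^*(\alpha)-\delta$ on $\mathcal N(\eta)$.

**Theorem 1.** *For every $\alpha\in(0,1)$ and $N\ge2$ there is $\rho_0>0$ such that the following holds for all $\rho\le\rho_0$ and $\kappa\ge0$. If $\delta\le\delta_0$, $\eta\in[0,1]$ and $m\ge C\underline m(\delta)$, then*
$$c\,\Psi(\delta,\eta)\le B^*(\delta,\eta,m)\le C\,\Psi(\delta,\eta).$$

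*Proof.* Apply Theorem 2 with $\delta/C$ in place of $\delta$, and Theorem 4. ∎

**Remark 1.** Solving $\Psi(\delta,\eta)\asymp B$ shows that the optimal loss with $B$ bits is of order
$$\delta=\min\big\{B^{-2},\,(\eta^2/B)^{2/5}\big\},$$
provided $\delta\le\delta_0$, $B\ge C\log(1/\delta)$ and $m\ge C\underline m(\delta)$. For $\kappa=0$ and $\delta=Cm^{-1/2}\log^{3/2}m$, we get $B^*=O(\log m)$ if and only if $\eta=O(m^{-5/8}\log^{19/8}m)$. At $\eta=m^{-1/2}$, which is the size of the sampling error of an empirical CDF, the cost is already $m^{1/4}$ up to logarithmic factors.

## III. A Communication-Efficient Algorithm

Our aim is for all nodes to reconstruct *exactly the same* approximation of each local distribution. They can then compute the same division of the error budget.

We allow node $i$ to use an estimate $\hat r_0^{(i)}\in[0,1]$ of its null proportion, and we set
$$p_m=\mathbb P\Big(\max_i\big|\hat r_0^{(i)}-r_0^{(i)}\big|>\delta^2\Big).$$
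In the setting of Theorem 1, $p_m=0$. We exclude this event throughout the section and account for it once, in Theorem 2.

### A. Local Profiles

Let $\Phi_i(t)=\max_{|\Gamma|=t}F_i(\Gamma)$. This function is continuous, concave and nondecreasing, with $\Phi_i(0)=0$ and $\Phi_i(1)=1$. For $s\in[0,2]$, let $t_i(s)$ solve $t+\Phi_i(t)=s$, and put $y_i(s)=s-t_i(s)$. Under Assumption 1 there is a region $\Gamma_i(s)\in\mathcal C$ with length $t_i(s)$ and $F_i$-probability $y_i(s)$.

The *profile* of node $i$ is
$$x_i(u)=\sup_{\Gamma\in\mathcal C}\Big\{F_i(\Gamma)-\tfrac12\big(F_i(\Gamma)+|\Gamma|-u\big)^2\Big\},\qquad u\in[-1,2]. \tag{1}$$

**Lemma 1.** *On $\mathcal N(\eta)$, each $y_i$ is concave and*
$$y_i(s)=\min_{u\in[-1,2]}\big\{x_i(u)+\tfrac12(s-u)^2\big\}. \tag{2}$$
*On any interval of length $h$, the profile $x_i$ is within $h^2/8$ of its chord. Also, $\|x_i-x_j\|_\infty\le C\eta$.*

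*Proof.* As the inverse of an increasing concave function, $t_i$ is convex. Hence $y_i$ is concave. Both $t_i$ and $y_i$ are nondecreasing, so the slopes of $y_i$ lie in $[0,1]$. If $s=F_i(\Gamma)+|\Gamma|$, then $t_i(s)\le|\Gamma|$, so $F_i(\Gamma)\le y_i(s)$, with equality for $\Gamma_i(s)$. Therefore
$$x_i(u)=\max_{s\in[0,2]}\big\{y_i(s)-\tfrac12(s-u)^2\big\}. \tag{3}$$
This gives "$\le$" in (2), and equality holds when $s-u\in[0,1]$ is a supergradient of $y_i$ at $s$. By (3), $x_i$ is concave and $x_i(u)+u^2/2$ is convex, which gives the chord bound. The last claim follows from (1), since $|F_i(\Gamma)-F_j(\Gamma)|\le2(\kappa+1)\eta$ on $\mathcal C$. ∎

Let $\widehat G_i$ be the empirical distribution at node $i$, taken to be uniform if the node is empty. Define $\hat x_i$ by (1) with $F_i(\Gamma)$ replaced by
$$\widehat F_i(\Gamma)=\frac{\widehat G_i(\Gamma)-\hat r_0^{(i)}|\Gamma|}{\big(1-\hat r_0^{(i)}\big)\vee\rho}.$$
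Note that $|\hat x_i|\le C$ always.

**Lemma 2.** *Suppose Assumption 1 holds and $m\ge\underline m(\delta)$. Outside an event of probability at most $\delta^2$, the errors $\varphi_i=\hat x_i-x_i$ satisfy, for all $i,u,u'$,*
$$|\varphi_i(u)|\le \frac{C\delta}{L},\qquad |\varphi_i(u)-\varphi_i(u')|\le \frac{C\delta}{L}|u-u'|^{1/2}+C\delta^{5/4}L^{1/2}.$$

*Proof.* See the Appendix. ∎

Let $J=\lceil\frac12\log_2(1/\delta)\rceil$. We describe a function on the uniform grid of $n=2^J+1$ points in $[-1,2]$ by its dyadic coefficients. Level $0$ consists of the two endpoint values. For $1\le l\le J$, level $l$ has one coefficient for each dyadic interval of length $3\cdot2^{1-l}$, namely the value at the midpoint minus the average at the endpoints. Put
$$\delta_l=\delta\big(2^{(l-J)/4}+1/L\big).$$
Changing each level-$l$ coefficient by at most $\delta_l$ changes the piecewise linear interpolant by at most $\sum_l\delta_l\le C\delta$.

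Let $v_i\in\mathbb R^n$ list the coefficients of $\hat x_i$, each divided by its $\delta_l$. By Lemmas 1 and 2, on $\mathcal N(\eta)$ every level-$l$ entry of $v_i-v_j$ has absolute value at most
$$\epsilon_l=C\Big(2^{(J-l)/4}\,\frac{\min\{\eta,4^{-l}\}+\delta^{5/4}L^{1/2}}{\delta}+2^{-l/2}\Big).$$
Since $2^J\le2\delta^{-1/2}$, summing geometric series gives
$$\sum_{l=0}^J2^l\epsilon_l^2\le C\big(\eta^2\delta^{-5/2}+L\big). \tag{4}$$
Since $\delta\ge4^{-J}$, we also have $\epsilon_l\le C8^{J-l}$, and so $\sum_l2^l\log(1+\epsilon_l^2)\le C2^J$. Together with (4), this yields
$$\sum_{l=0}^J2^l\log(1+\epsilon_l^2)\le C\,\Psi(\delta,\eta). \tag{5}$$

### B. Agreeing on a Profile

Let $\mathcal Z$ be a finite set and $K$ a positive integer. The shared randomness supplies i.i.d. standard exponential variables $(\xi_z)_{z\in\mathcal Z}$. It also assigns to each $z$ an independent uniform hash of $\lceil\log_2(K/\delta^2)\rceil$ bits.

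A sender holding a distribution $P$ on $\mathcal Z$ selects the *word* $Z=\arg\min_z\xi_z/P(z)$ and sends its hash. A receiver holding a distribution $Q$ lists the $K$ elements with the smallest $\xi_z/Q(z)$. It outputs the first one with the received hash, and declares failure if there is none. The next lemma is a list version of the Poisson matching lemma [16], proved here for completeness.

**Lemma 3.** *For all $P$ and $Q$, the receiver outputs a wrong word with probability at most $\delta^2$. For every $\gamma\in(0,1]$, it outputs $Z$ with probability at least*
$$1-\delta^2-K^{-\gamma}\sum_{z:P(z)>0}P(z)^{1+\gamma}Q(z)^{-\gamma}.$$

*Proof.* By a union bound, some listed element other than $Z$ shares its hash with probability at most $\delta^2$. It remains to bound the probability that $Z$ is not listed.

We have $Z\sim P$, and $\tau=\xi_Z/P(Z)$ is standard exponential and independent of $Z$. Given $Z=z$ and $\tau$, each $\xi_{z'}-\tau P(z')$ with $z'\ne z$ is standard exponential. Thus $z'$ precedes $z$ in the receiver's order with probability at most $Q(z')\tau P(z)/Q(z)$. Given $Z=z$, the expected number of predecessors is at most $P(z)/Q(z)$. By Markov's inequality, $z$ is unlisted with probability at most $\min\{1,P(z)/(KQ(z))\}\le(P(z)/(KQ(z)))^\gamma$. ∎

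For $v\in\mathbb R$ and $\epsilon>0$, define two distributions on the integers:
$$P_v(z)=\cos^2\!\big(\tfrac\pi2(z-v)\big)\mathbf 1\{|z-v|<1\},\qquad Q_{v,\epsilon}(z)\propto P_v(z)+\epsilon^2\mathbf 1\{|z-v|<1+\epsilon\}.$$
The first rounds $v$ to one of its two neighbors. Its square root is $\frac\pi2$-Lipschitz in $v$, which is the source of the quadratic dependence on $\eta$.

**Lemma 4.** *If $|v-v'|\le\epsilon$, then $\sum_zP_v(z)^2/Q_{v',\epsilon}(z)\le(1+\epsilon^2)^C$.*

*Proof.* The window $\{z:|z-v'|<1+\epsilon\}$ contains the support of $P_v$. If $\epsilon>1$, it has at most $2\epsilon+3$ points, so $Q_{v',\epsilon}\ge1/(2\epsilon+4)$ on it and the claim follows.

If $\epsilon\le1$, the window has at most four points. On it, put $\widetilde Q=P_{v'}+\epsilon^2$, whose total mass lies in $[1,1+4\epsilon^2]$. We have $|P_v^{1/2}-\widetilde Q^{1/2}|\le3\epsilon$ and $\widetilde Q^{1/2}\ge\epsilon$, so $(P_v-\widetilde Q)^2\le225\epsilon^2\widetilde Q$. Hence
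$$\sum P_v^2/\widetilde Q\le1+\sum(P_v-\widetilde Q)^2/\widetilde Q\le1+900\epsilon^2.$$
Normalizing $\widetilde Q$ costs a factor of at most $1+4\epsilon^2$. ∎

Node $i$ selects its word $Z_i$ from the product of the distributions $P_v$ over the entries $v$ of $v_i$. Node $j$ decodes with the product of the distributions $Q_{v',\epsilon_l}$ over the entries $v'$ of $v_j$, where $l$ is the level of the entry. A fixed finite box in $\mathbb Z^n$ contains all the supports.

Take $K=\lceil\delta^{-2}e^{C\Psi(\delta,\eta)}\rceil$. On $\mathcal N(\eta)$, whenever the bounds of Lemma 2 hold, inequality (5) and Lemmas 3 and 4 with $\gamma=1$ show that
$$\mathbb P(\text{node }j\text{ recovers }Z_i\mid\text{data})\ge1-2\delta^2. \tag{6}$$

### C. Profile-Matching Algorithm

Let $\alpha'=\alpha-\delta$, $\hat a_i=\hat r_0^{(i)}m^{(i)}/m$ and $\hat b_i=(1-\hat r_0^{(i)})m^{(i)}/m$. Let $R_i(\Gamma)$ count the p-values of node $i$ in $\Gamma$, of which $V_i(\Gamma)$ are null and $S_i(\Gamma)$ are non-null. The *estimated deficit* of a region is
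$$\widehat D_i(\Gamma)=\hat a_i|\Gamma|+\delta-\alpha'R_i(\Gamma)/m\quad(\Gamma\ne\varnothing),\qquad \widehat D_i(\varnothing)=0.$$
Let $d_i\le0$ be $\min_{\Gamma\in\mathcal C}\widehat D_i(\Gamma)$, rounded up to a multiple of $\delta$. Node $i$ can always meet the budget $d_i$. The method has three steps, and uses a constant $C_0$ chosen below.

**(1) Summarize.** Node $i$ sends $d_i$, the hash of $Z_i$, and the roundings $\tilde a_i,\tilde b_i$ of $\hat a_i,\hat b_i$ to multiples of $\delta$.

**(2) Decode and plan.** Each node tries to decode all the words. From $Z_j$ it forms the piecewise linear function $\tilde x_j$ whose coefficients are the entries of $Z_j$ multiplied by their $\delta_l$. It defines $\tilde y_j$ from $\tilde x_j$ by (2), and sets
$$\widetilde D_j(s)=(1-\alpha')\tilde a_j\big(s-\tilde y_j(s)\big)-\alpha'\tilde b_j\tilde y_j(s),\qquad e_j(s)=\max\big\{d_j,\widetilde D_j(s)+C_0\delta\big\}.$$
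It then finds the lexicographically first solution $\tilde s$ of
$$\max_{s\in[0,2]^N}\ \sum_j\tilde b_j\tilde y_j(s_j)\quad\text{s.t.}\quad\sum_je_j(s_j)\le0. \tag{7}$$
Node $i$ takes the budget $e_i(\tilde s_i)$. If one of its decodings fails, or if (7) is infeasible, it takes the budget $d_i$.

**(3) Test locally.** Node $i$ rejects the p-values in a region $\widehat\Gamma_i\in\mathcal C$ that maximizes $R_i(\Gamma)/m-\hat a_i|\Gamma|$, subject to $\widehat D_i(\Gamma)$ being at most its budget.

The optima over $\mathcal C$ are attained, because it suffices to consider endpoints at $0$ and at the observed p-values.

### D. FDR Control and Power

**Theorem 2.** *Let $\delta\le\delta_0$ and $m\ge\underline m(\delta)$. Profile matching uses at most $C\Psi(\delta,\eta)$ bits per node. It has $\mathsf{FDR}\le\alpha+p_m$ on every network, and $\mathsf{power}\ge\mathcal P^*(\alpha)-C\delta-p_m$ on $\mathcal N(\eta)$.*

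*Proof.* The three numbers take $O(L)$ bits, and the hash takes $O(\Psi(\delta,\eta))$ bits.

We have $m\delta^2\ge L^3$. Apply the DKW inequality to the $m$ variables that equal the p-value for the nulls of node $i$ and equal $2$ otherwise, and likewise for its non-nulls. On any network, outside an event of probability at most $\delta^2+p_m$, we obtain
$$\Big|\frac{V_i(\Gamma)}m-a_i|\Gamma|\Big|,\quad \Big|\frac{S_i(\Gamma)}m-b_iF_i(\Gamma)\Big|,\quad|\hat a_i-a_i|,\quad|\hat b_i-b_i|\ \le\ \frac\delta2 \tag{8}$$
for all $i$ and $\Gamma\in\mathcal C$.

*FDR.* By Lemma 3, some node outputs a wrong word with probability at most $N^2\delta^2$. Otherwise, all nodes that complete step (2) compute the same plan. Any remaining node takes $d_i$, which is at most its share in that plan. If no node completes the step, all budgets are nonpositive. In each case the budgets sum to at most zero. By (8),
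$$\frac1m\sum_i\big(V_i(\widehat\Gamma_i)-\alpha'R_i(\widehat\Gamma_i)\big)\le\sum_i\widehat D_i(\widehat\Gamma_i)\le0,$$
so $\mathsf{FDP}\le\alpha'$. Hence $\mathsf{FDR}\le\alpha'+(N^2+1)\delta^2+p_m\le\alpha+p_m$.

*Power.* By (6), outside an event of probability at most $C\delta^2+p_m$, all words are decoded correctly and the bounds in (8) and Lemma 2 hold. Each entry of $Z_j$ is within $1$ of the corresponding entry of $v_j$. Lemmas 1 and 2 therefore give $\|\tilde x_j-x_j\|_\infty\le C\delta$, and (2) gives $\|\tilde y_j-y_j\|_\infty\le C\delta$.

Both $\widetilde D_j(s)$ and $\widehat D_j(\Gamma_j(s))$ are then within $C\delta$ of the convex function
$$D_j(s)=(1-\alpha')a_j\big(s-y_j(s)\big)-\alpha'b_jy_j(s).$$
Choose $C_0$ so large that $\widehat D_j(\Gamma_j(s))+\delta\le\widetilde D_j(s)+C_0\delta$. The left side is at least $d_j$, so
$$\widehat D_j(\Gamma_j(s))+\delta\le e_j(s)\le D_j(s)+C\delta. \tag{9}$$

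Replacing a region by the best region of the same length preserves feasibility and does not reduce power. Hence $\mathcal P^*(\alpha)$ and $\mathcal P^*(\alpha/2)$ are attained by regions $\Gamma_j(s_j^*)$ and $\Gamma_j(s_j^\circ)$. The latter have total rejection probability at least $b\rho\ge\rho^2$, so
$$\sum_jD_j(s_j^*)\le\delta,\qquad\sum_jD_j(s_j^\circ)\le-(\alpha/2-\delta)\rho^2.$$
By convexity and (9), the point $(1-C_1\delta)s^*+C_1\delta s^\circ$ is feasible in (7) for a large constant $C_1$. Since the $y_j$ are concave and nonnegative, it follows that $\sum_jb_jy_j(\tilde s_j)\ge b\mathcal P^*(\alpha)-C\delta$.

By (9), the region $\Gamma_j(\tilde s_j)$ is allowed in step (3). By (8), the objective of that step is uniformly within $C\delta$ of both $S_j(\Gamma)/m$ and $b_jF_j(\Gamma)$. Thus $S/m\ge b\mathcal P^*(\alpha)-C\delta$. Finally, (8) gives $m_1/m\le b+N\delta$, and $b\ge\rho$. ∎

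**Remark 2.** With consistent estimators of the null proportions, as assumed in [6], $p_m\to0$ for each fixed $\delta$. Profile matching then controls the FDR asymptotically, with asymptotic loss at most $C\delta$ on $\mathcal N(\eta)$.

**Remark 3.** If $\eta\le\delta$, two rounds of $O(L)$ bits give the guarantees of Theorem 2. In the first round, the nodes send only $(d_i,\tilde a_i,\tilde b_i)$. Node 1 then solves (7) with $\tilde x_j=\hat x_1$ for every $j$. It announces the budgets rounded down to multiples of $\delta$, or the $d_j$ if (7) is infeasible. The same proof applies, because $\|\hat x_1-x_j\|_\infty\le C\delta$ and (9) leaves room for the rounding. At $\eta=\delta$, a second round thus reduces the cost from order $\delta^{-1/2}$ to order $\log(1/\delta)$.

## IV. Robustness Against Unknown Heterogeneity

The FDR guarantee of Theorem 2 does not depend on $\eta$, but its power guarantee needs an upper bound on $\eta$. To remove this requirement, the nodes choose a resolution from the broadcast messages alone, so that they all make the same choice. Let $\delta_m$ solve $\underline m(\delta_m)=m$. It is of order $m^{-1/2}\log^{3/2}m$ for $\kappa=0$, and equals $m^{-2/5}$ for $\kappa\ge1$.

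**Theorem 3.** *Suppose each node knows its null proportion, $m\ge C$ and $B\ge C\log^3m$. Put $A=cB/\log^2m$. There is a one-shot protocol with $B$ bits that has $\mathsf{FDR}\le\alpha$ on every network and, for every $\eta$, satisfies*
$$\mathsf{power}\ge\mathcal P^*(\alpha)-C\delta_m-C\min\big\{A^{-2},(\eta^2/A)^{2/5}\big\}\quad\text{on }\mathcal N(\eta).$$

*Proof.* We may assume that $A$ exceeds a large multiple of $\log m$. Use $\delta_m$ in the definitions of $\alpha'$, $\widehat D_i$, $d_i$, $\tilde a_i$, $\tilde b_i$ and the hash length. For each of the $O(\log m)$ resolutions $\delta=2^k\delta_m\le\delta_0$, node $i$ forms $v_i$ and $Z_i$ as before. The entries of $Z_i$ lie in an alphabet of size at most $m^C$.

If $n\le A$, the node sends $Z_i$ in full. Otherwise, it sends the hash of $Z_i$ with $K=\lceil m^{CA}\rceil$, together with $\Sigma v_i$ rounded to integers. Here $\Sigma$ is an independent shared matrix with $k_0=\lceil C\log m\rceil$ rows and i.i.d. entries $\pm k_0^{-1/2}$. Such a matrix preserves the Euclidean norm of a fixed vector within a factor of $2$, except with probability $2e^{-ck_0}$ [20]. The total cost is $O(A\log^2m)$, which is at most $B$ for small $c$.

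Call a resolution *usable* if $n\le A$, or if all pairwise distances between the rounded sketches are at most $\sqrt A$. The coarsest resolution is always usable. Every node performs steps (2) and (3) at the finest usable resolution $\hat\delta$. Since this choice is common to all nodes, the FDR proof of Theorem 2 applies, with a union bound over the resolutions.

The bounds of Lemma 2 at $\delta_m$ imply those at all coarser resolutions. Assume that they hold and that all the sketches are accurate, which fails with probability at most $C\delta_m^2$. By (4), every resolution $\delta\ge C(\eta^2/A)^{2/5}$ is usable. So is every $\delta\ge CA^{-2}$. Thus $\hat\delta$ is at most of the order of the claimed loss. Moreover, if $n>A$ at $\hat\delta$, then $\|v_i-v_j\|_2^2\le CA$ for all $i,j$.

It remains to decode under this Euclidean bound. For an entry $v'$ of its own vector, the receiver uses $Q=(1-1/n)P_{v'}+U/n$, where $U$ is uniform on the alphabet. Let $v$ be the sender's entry, and put $r=P_v/Q\le m^C$ and $\gamma=1/\log m$. Then
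$$r^{1+\gamma}-1-(1+\gamma)(r-1)\le C(\sqrt r-1)^2 .$$
Indeed, the left side is at most $\gamma(r-1)^2$ when $r\le4$, and at most $Cr$ when $r>4$. Averaging under $Q$ gives
$$\sum P_v^{1+\gamma}Q^{-\gamma}\le1+C\sum\big(\sqrt{P_v}-\sqrt Q\big)^2\le1+C|v-v'|^2+C/n.$$
The product over all entries is at most $e^{CA}$. If the constant in $K$ is large enough, Lemma 3 shows that each decoding succeeds with probability at least $1-2\delta_m^2$. The power argument of Theorem 2 now applies at resolution $\hat\delta$. ∎

## V. Optimality: A Lower Bound for One-Shot Protocols

**Theorem 4.** *Let $\rho\le\rho_0(\alpha,N)$, $\delta\le\delta_0$, $\eta\in[0,1]$ and $m\ge\delta^{-2}$. Suppose a one-shot protocol with $B$ bits satisfies*
$$\mathsf{FDR}\le\alpha+\delta,\qquad\mathsf{power}\ge\mathcal P^*(\alpha)-\delta \tag{10}$$
*on every network in $\mathcal N(\eta)$ whose alternative CDFs are concave and twice continuously differentiable. Then $B\ge c\Psi(\delta,\eta)$. This remains true if node $i$ is also given $F_i$.*

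### A. A Family of Networks

Take $q^{(i)}=1/N$, and give nodes $2,\dots,N$ identical parameters. We treat these nodes as a single party 2, whose message has at most $NB$ bits. Node 1 is party 1. By concavity, merging does not change $\mathcal P^*$.

From now on, $i\in\{1,2\}$ indexes the parties, with weights $q_1=1/N$ and $q_2=1-q_1$. Party $i$ is described by its null odds $\omega_i$ and its quantile function $H_i=F_i^{-1}$. Thus $b_i=q_i/(1+\omega_i)$ and $a_i=\omega_ib_i$. Thresholds with local powers $y=(y_1,y_2)$ give the limiting quantities
$$\bar S(y)=\sum_ib_iy_i,\qquad\bar V(y)=\sum_ia_iH_i(y_i),\qquad\Lambda(y)=\frac{\bar V(y)}{\bar V(y)+\bar S(y)}.$$

In the *base network*, both parties have quantile function $H$ and odds $\bar\omega$, where
$$H(y)=\frac{(1-\theta)y}{1-\theta y},\qquad\theta=\frac{7+\alpha}8,\qquad\bar\omega=\frac{\alpha}{4(1-\theta)}.$$
This is the alternative of a one-sided test for a logistic location shift. Put $\bar y=(3+\alpha)/(4\theta)\in(0,1)$. A network is *$\tau$-close* if $|\omega_i-\bar\omega|\le\tau$, $\|H_i-H\|_{C^2}\le\tau$, $H_i(0)=0$ and $H_i(1)=1$ for both parties.

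**Lemma 5.** *For small $\tau_0$ and $\rho_0$, every $\tau_0$-close network satisfies Assumption 1 and has a unique optimal pair of local powers $y^*$. This pair tends to $(\bar y,\bar y)$ uniformly as $\tau_0\to0$. With $\chi=\alpha/(1-\alpha)$, it satisfies*
$$\omega_1H_1'(y_1^*)=\omega_2H_2'(y_2^*),\qquad\sum_ib_i\big(\omega_iH_i(y_i^*)-\chi y_i^*\big)=0. \tag{11}$$
*Moreover, there is $\mu\in[c,C]$ such that*
$$\ell(y)=\alpha+\mu\big(\bar S(y)-\bar S(y^*)\big)+c|y-y^*|^2$$
*has the following property. For each $y\in[0,1]^2$, either $\ell(y)\le0$, or both $\bar S(y)\ge c$ and $\Lambda(y)\ge\ell(y)$.*

*Proof.* See the Appendix. ∎

The next lemma shows that a nearly optimal procedure has little freedom, even if it randomizes. Let $Y_i$ be the number of true rejections of party $i$, divided by $mb_i$.

**Lemma 6.** *If $m\ge\delta^{-2}$ and a procedure satisfies (10) on a $\tau_0$-close network, then*
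$$\mathbb E|Y-y^*|^2\le C\delta,\qquad\big|\mathbb E\bar S(Y)-\bar S(y^*)\big|\le C\delta.$$

*Proof.* Suppose party $i$ makes $R_i$ rejections, of which $V_i$ are false. Let $t_i$ be its $R_i$-th smallest p-value, with $t_i=0$ if $R_i=0$. Given the p-values, their nodes and the randomness of the procedure, the hypotheses are independently null. The null probability at a p-value $p$ is $\lambda_i(p)=a_i/(a_i+b_iF_i'(p))$, which increases with $p$.

Hence $V_i$ differs from the sum of $\lambda_i$ over the rejected p-values by a term with second moment at most $m$. That sum is at least the sum of $\lambda_i$ over the p-values in $[0,t_i]$. The DKW inequality and integration by parts now give a variable $\xi\ge0$, with $\mathbb E\xi\le Cm^{-1/2}\le C\delta$, such that
$$V_i/m\ge a_it_i-\xi,\qquad R_i/m\le a_it_i+b_iF_i(t_i)+\xi.$$
Put $\hat y_i=\min\{Y_i,F_i(t_i)\}$. Then $0\le Y_i-\hat y_i\le C\xi$ and $V_i/m\ge a_iH_i(\hat y_i)-\xi$.

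The function $v/(v+s)$ increases in $v$ and is Lipschitz on $\{v\ge0,\ s\ge c\}$. In both cases of Lemma 5, therefore, $\mathsf{FDP}\ge\ell(\hat y)-C\xi$. Taking expectations gives
$$\mu\big(\mathbb E\bar S(\hat y)-\bar S(y^*)\big)+c\,\mathbb E|\hat y-y^*|^2\le C\delta.$$
On the other hand, $|S/(m_1\vee1)-S/(mb)|\le|m_1-mb|/(mb)$, and the right side has mean at most $C\delta$. The power bound in (10) thus gives $\mathbb E\bar S(\hat y)\ge\bar S(y^*)-C\delta$. Both claims follow for $\hat y$. They transfer to $Y$, since $Y$ is bounded and $\mathbb E|Y-\hat y|\le C\delta$. ∎

**Lemma 7.** *Let $\tau_0$ be small. Consider two $\tau_0$-close networks with the same odds, with quantile functions $H_i$ and $H_i+h_i$, and with optimal pairs $y^*$ and $y^\dagger=y^*+\Delta$. Put $\beta=\omega_1h_1'(y_1^\dagger)-\omega_2h_2'(y_2^\dagger)$ and $\|h\|=\max_i\|h_i\|_\infty$. Then, for some $c'\in[c,C]$,*
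$$\Delta_1=-c'\beta+O(\|h\|),\qquad|\Delta|\le C(|\beta|+\|h\|),\qquad|\bar S(\Delta)|\le C(\|h\|+|\Delta|^2).$$

*Proof.* Let $\lambda$ be the common value in the first equation of (11) for the first network. Subtracting the two versions of (11) and using the mean value theorem gives
$$k_1\Delta_1-k_2\Delta_2=-\beta,\qquad\sum_ib_i\big(\lambda-\chi+O(|\Delta|)\big)\Delta_i=O(\|h\|),$$
where $k_i\in[c,C]$ is a value of $\omega_iH_i''$. In the base network, $\lambda=\bar\omega H'(\bar y)>\bar\omega H(\bar y)/\bar y=\chi$ by strict convexity. For small $\tau_0$, both coefficients of the second equation therefore lie in $[c,C]$. Solving the system gives the first two claims, and the second equation gives the third. ∎

### B. Hiding the Operating Point

Let $y^0(\omega_1,\omega_2)$ be the optimal pair when $H_1=H_2=H$. Differentiate (11) at the base network with respect to $w_i=\log\omega_i$. With $\sigma=(1-\theta\bar y)/(2\theta)$, we obtain
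$$dy_1-dy_2=-\sigma(dw_1-dw_2),\qquad\sum_iq_i\,dy_i=-2\sigma\sum_iq_i\,dw_i.$$
Thus $dy_1=-\sigma\big((1+q_1)\,dw_1+q_2\,dw_2\big)$. Both partial derivatives are nonzero, so neither party can locate $y_1^0$ on its own.

Choose a point near $(\bar\omega,\bar\omega)$ with unequal odds. There $y_1^0\ne y_2^0$ by (11). The implicit function theorem at this point gives nondegenerate compact intervals $\Omega$ and $I\subset(0,1)$, and a smooth function $W$ on $\Omega\times I$, such that
$$y_1^0\big(\omega_1,W(\omega_1,z)\big)=z,\qquad\Big|\frac{\partial W}{\partial\omega_1}\Big|\ge c,\qquad\operatorname{dist}\big(y_2^0(\omega_1,W(\omega_1,z)),I\big)\ge c. \tag{12}$$
We choose them so that all these odds are within $\tau_0$ of $\bar\omega$.

### C. Proof of Theorem 4

*Step 1: The logarithmic term.* Take $H_1=H_2=H$ and fix $\omega_1\in\Omega$. Draw $z$ uniformly from $I$ and set $\omega_2=W(\omega_1,z)$. By Lemma 6, $|Y_1-z|\le C\sqrt\delta$ with probability at least $1/2$. The p-values, null indicators and randomness of party 1 are independent of $z$. Given them, $Y_1$ takes at most $2^{NB}$ values. Hence $C2^{NB}\sqrt\delta\ge1/2$, so $B\ge cL$. This settles the case $\eta=0$, and we now assume $\eta>0$.

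*Step 2: Perturbations.* Divide $I$ into $n=\lfloor c_1\delta^{-1/2}\rfloor$ cells of width $w=|I|/n$, with centers $z_k$. Fix a smooth function $\psi$, supported in $(-\frac12,\frac12)$, with $\psi(u)=u$ for $|u|\le\frac14$. For $x\in\{0,\dots,T\}^n$, let
$$H_x(y)=H(y)+\tau w^2\sum_{k=1}^n\frac{x_k}{T}\,\psi\Big(\frac{y-z_k}{w}\Big).$$
We choose the small constant $\tau$ first and $c_1$ afterwards. Since $\|H_x-H\|_{C^2}\le C\tau$, these functions give $\tau_0$-close networks. Since $H_x'\ge c$, the condition $\|x-x'\|_\infty\le1$ implies $\|H_x^{-1}-H_{x'}^{-1}\|_\infty\le Cw^2/T$. We take $T=\lceil Cw^2/\eta\rceil$, so that each such pair defines a network in $\mathcal N(\eta)$.

Suppose $\omega_2=W(\omega_1,z_k)$, so that $y_1^0=z_k$. Comparing with the unperturbed network in Lemma 7 gives
$$|y^*-y^0|\le C\tau w\le w/4,\qquad|\bar S(y^*)-\bar S(y^0)|\le Cw^2. \tag{13}$$
Now change $(x_k,x_k')$ from $(0,0)$ to $(T,T)$, keeping the other coordinates fixed. By (12) and (13), the added bump has slope $\tau w$ at the optimal point of party 1 and vanishes near that of party 2. Lemma 7 applies with $\beta=\omega_1\tau w$ and $\|h\|\le C\tau w^2$. Therefore
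$$\text{this change decreases }y_1^*\text{ by at least }c\tau w. \tag{14}$$

*Step 3: A cell about which little is sent.* Consider the staircase
$$(0,0),\ (0,1),\ (1,1),\ (1,2),\ \dots,\ (T,T).$$
Number its vertices $0,\dots,2T$, and let edge $e$ join vertices $e-1$ and $e$. Odd edges change only the second coordinate, and even edges change only the first.

Independently for each $k$, draw a uniform edge $E_k$ and let $(X_k,X_k')$ be a uniformly chosen endpoint of it. Give $H_X$ to party 1 and $H_{X'}$ to party 2, and call their messages $M$ and $M'$. Let $U$ consist of the shared randomness and the node sizes. Its law does not depend on the odds or the alternatives. Define
$$\mathcal I_k(\omega_1)=\mathsf I(X_k;M\mid E,U),\qquad\mathcal I_k'(\omega_2)=\mathsf I(X_k';M'\mid E,U),$$
where $\mathsf I$ is mutual information in nats. Because the protocol is one-shot, each quantity depends only on the sender's own odds. Given $(E,U)$, the coordinates are independent, so
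$$\sum_k\mathcal I_k(\omega_1)\le B,\qquad\sum_k\mathcal I_k'(\omega_2)\le NB$$
for all odds.

Draw $k$ uniformly from $\{1,\dots,n\}$ and $\omega_1$ uniformly from $\Omega$, and set $\omega_2=W(\omega_1,z_k)$. By (12), the conditional density of $\omega_2$ given $k$ is bounded, and it is supported in a fixed bounded interval. The mean of $\mathcal I_k(\omega_1)+\mathcal I_k'(\omega_2)$ is therefore at most $CB/n$. Fix $k$ and $\omega_1$, with the corresponding $\omega_2$, for which this bound holds.

Let $\mathcal U=((E_j)_{j\ne k},U)$. Put $\iota_e=\mathsf I(X_k';M'\mid\mathcal U,E_k=e)$ for odd $e$, and $\iota_e=\mathsf I(X_k;M\mid\mathcal U,E_k=e)$ for even $e$. Then
$$\frac1{2T}\sum_{e=1}^{2T}\iota_e=\mathcal I_k(\omega_1)+\mathcal I'_k(\omega_2)\le\frac{CB}n. \tag{15}$$

*Step 4: Moving along the staircase.* Let $\mathbb E_j$ denote expectation when $(X_k,X_k')$ is fixed at vertex $j$ and the other coordinates are drawn as above. Put $u_i(j)=b_i\,\mathbb E_j(Y_i-y_i^0)$. Lemma 6 applies to every network in this mixture. With (13) and $\delta\le Cw^2$, it gives
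$$\mathbb E_j(Y_i-y_i^0)^2\le Cw^2,\qquad|u_1(j)+u_2(j)|\le Cw^2. \tag{16}$$
Each party may thus move by order $w$, but the two average movements must cancel up to order $w^2$. Lemma 6 and (14) also give
$$u_1(0)-u_1(2T)\ge c\tau w-C\sqrt\delta\ge cw \tag{17}$$
once $c_1$ is small enough.

We use the following standard inequality. Suppose a fair bit selects one of two laws $P$ and $P'$, and has mutual information $\iota$ with the resulting sample. Then, for any function $f$,
$$|\mathbb E_Pf-\mathbb E_{P'}f|^2\le4\iota\,\big(\mathbb E_Pf^2+\mathbb E_{P'}f^2\big). \tag{18}$$
Indeed, Pinsker's inequality for the posterior of the bit gives $\int(dP-dP')^2/(dP+dP')\le4\iota$, and (18) follows by the Cauchy–Schwarz inequality.

Let $e$ be odd. Let $\mathcal A$ consist of $X$ and the p-values, null indicators and private randomness of party 1. Then $Y_1$ is a function of $(\mathcal U,\mathcal A,M')$. Given $\mathcal U$ and $E_k=e$, only one party's coordinate is random in each cell. Hence $\mathcal A$ is conditionally independent of $(X_k',M')$. It follows that, given $E_k=e$, the triple $(\mathcal U,\mathcal A,M')$ has mutual information exactly $\iota_e$ with $X_k'$. By (16) and (18),
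$$|u_1(e)-u_1(e-1)|\le Cw\sqrt{\iota_e}.$$
For even $e$, the same argument gives this bound for $u_2$. The cancellation in (16) transfers it to $u_1$, with an additional error $Cw^2$.

Summing over the edges and using (15), (17) and the Cauchy–Schwarz inequality, we obtain
$$cw\le CTw\sqrt{B/n}+CTw^2.$$
By Step 1, $B\ge1$, so $w\le1/n\le\sqrt{B/n}$. Consequently,
$$B\ge\frac{cn}{T^2}\ge c\,\delta^{-1/2}\min\{1,\eta/\delta\}^2.$$
Together with Step 1, this proves the theorem. ∎

## VI. Conclusion

Within the model of Section II, we have found the one-shot communication cost of near-optimal power, up to constant factors, at every level of heterogeneity. Messages of the same order of length as those of proportion matching reach the optimal power within $\delta$ as long as $\eta=O(\delta^{5/4}\sqrt{\log(1/\delta)})$. Beyond that point the cost grows quadratically in $\eta$, until similarity ceases to help at $\eta\asymp\delta$.

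Several questions remain open. Our constants depend on the number of nodes, and we do not claim that the sample size $\underline m(\delta)$ is minimal. The coding step searches an exponentially large set, and we do not know whether a polynomial-time method can attain the same bit count.

## Appendix: Technical Lemmas

*Proof of Lemma 2.* Except with probability at most $\delta^2/2$, every node has at least $\rho m/2$ p-values. Condition on such node sizes, fix a node and drop its index. Let $G$ be its mixture distribution. Uniformly over $\mathcal C$,
$$\widehat F-F=(\widehat G-G)/(1-r_0)+O(\delta^2).$$
If $\kappa\ge1$, the DKW inequality bounds this by $C\sqrt{L/m}+C\delta^2\le C\delta^{5/4}L^{1/2}$, except with probability $\delta^3$. Both claims then follow from (1).

Let $\kappa=0$. Put $\zeta=\delta/L\ge\sqrt{L/m}$ and $\nu(s)=(\widehat F-F)([0,t(s)])$. The $G$-probability of the interval between $t(s)$ and $t(s')$ is at most $|s-s'|$. By Bernstein's inequality, the empirical error on this interval is at most $C(\zeta|s-s'|^{1/2}+\zeta^2)$, except with probability $\delta^7$. Take a union bound over the $O(\delta^{-4})$ pairs of a grid of mesh $\delta^2$ in $[0,2]$. Monotonicity of $G$ and $\widehat G$ extends the bound between grid points. Except with probability $C\delta^3$, we get
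$$|\nu(s)-\nu(s')|\le C\big(\zeta|s-s'|^{1/2}+\delta^2\big),\qquad|\nu(s)|\le C\zeta \tag{19}$$
for all $s,s'$.

Expanding the square in the definition of $\hat x$ gives
$$\hat x(u)=\sup_s\Big\{y(s)-\tfrac12(s-u)^2+(1-s+u)\nu(s)\Big\}+O(\zeta^2).$$
Let $s(u)$ be the maximizer in (3). It is a proximal map and hence 1-Lipschitz. By strong concavity, the objective in (3) drops by at least $d^2/2$ at distance $d$ from $s(u)$. By (19), the extra term gains at most $C(\zeta\sqrt d+\delta^2)$ there. Since $\sup_{d\ge0}(C\zeta\sqrt d-d^2/2)=O(\zeta^{4/3})$,
$$\varphi(u)=\big(1-s(u)+u\big)\,\nu(s(u))+O(\delta^{4/3}).$$
Both claims follow from (19). A union bound over the nodes completes the proof. ∎

*Proof of Lemma 5.* Consider first the base network, and put $z=q_1y_1+q_2y_2$, so that $\bar S(y)=bz$. On the diagonal, $\Lambda$ equals
$$g(z)=\frac{\alpha}{\alpha+4-4\theta z}.$$
This function is strongly convex on $[0,1]$, with $g(\bar y)=\alpha$ and $g(0)<\alpha/2$. Its tangent at $\bar y$ takes the value $-\alpha(2+\alpha)$ at zero. Fix $z_0\in(0,\bar y)$ such that this tangent is negative on $[0,z_0]$, and let $\mathcal K=\{y\in[0,1]^2:z\ge z_0\}$.

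Strong convexity of $H$ gives $\bar V(y)\ge\bar\omega b\,(H(z)+c(y_1-y_2)^2)$. On $\mathcal K$, therefore,
$$\Lambda(y)\ge g(z)+c(y_1-y_2)^2\ge\alpha+g'(\bar y)(z-\bar y)+c|y-(\bar y,\bar y)|^2,$$
with equality at $(\bar y,\bar y)$. Put $\bar\mu=g'(\bar y)/b$. Then $\Lambda-\bar\mu\bar S$ has its unique minimum on $\mathcal K$ at this interior point, and its Hessian there is positive definite. Since $\nabla\Lambda=\bar\mu\nabla\bar S\ne0$ at that point, the system
$$\nabla\Lambda(y)=\mu\nabla\bar S,\qquad\Lambda(y)=\alpha$$
has an invertible Jacobian in $(y,\mu)$.

As $\tau_0\to0$, the functions $\Lambda$ and $\bar S$ of $\tau_0$-close networks converge in $C^2(\mathcal K)$, uniformly, to those of the base network. By the implicit function theorem, the system has a solution $(y^*,\mu)$ that converges uniformly to $((\bar y,\bar y),\bar\mu)$. Writing out the system gives (11).

On a fixed small ball around $(\bar y,\bar y)$, the Hessian of $\Lambda$ remains bounded below, which gives $\Lambda\ge\ell$ there. On the rest of $\mathcal K$, the same inequality follows from uniform convergence, after decreasing $c$. Outside $\mathcal K$, the choice of $z_0$ gives $\ell\le0$ when $\tau_0$ and $c$ are small. Since $\bar S\ge c$ on $\mathcal K$, this proves the last assertion of the lemma.

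Every feasible $y$ thus satisfies $\ell(y)\le\alpha$, so $y^*$ is the unique optimum. Finally, the $H_i$ are convex and increasing, so the $F_i$ are concave. Since $g(0)<\alpha/2$, a fixed diagonal point with positive coordinates has $\Lambda<\alpha/2$ in all $\tau_0$-close networks. Assumption 1 therefore holds for small $\rho_0$. ∎
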